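# Accurate Uncertainty Quantification for Stochastic Gradient Algorithms in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) are usually calibrated against the sandwich covariance. When the dimension $D$ is comparable to the sample size $N$, this target is inconsistent, as are the bootstrap and the jackknife. Known corrections require least squares or a specific model for the covariates. We give a resampling procedure that requires neither. It reruns the algorithm on overlapping subsamples and extrapolates their disagreement to zero overlap. For large-batch SG(L)D with $D=O(N)$, we prove that the output is asymptotically normal and that the resulting intervals cover its mean at the nominal rate. The covariates may have any sub-Gaussian distribution, and the model may be arbitrarily misspecified. The result covers non-convex losses over a bounded number of iterations, and contractive chains run to stationarity. Its basis is a central limit theorem for statistics that need not be asymptotically linear. The error is polynomially small if a fixed fraction of the data is held out, and logarithmically small otherwise. We show that the logarithmic rate is unavoidable for general-purpose subsampling.

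## 1 Introduction

A stochastic gradient algorithm with a fixed step size produces both an estimate and a cloud of iterates around it. Mandt et al. (2017) and Negrea et al. (2022) showed how to tune the algorithm so that this cloud reflects the sampling error of the estimate. Wang, Ding and Huggins (2026) extended the approach to large batches and misspecified models, with error bounds for strongly convex losses. They identify non-convex losses and high dimension as directions for further work.

In high dimension, the calibration target itself fails. Consider least squares with Gaussian covariates, homoskedastic errors and $D/N\to\gamma\in(0,1)$. The sandwich estimator is too small by the factor $1-\gamma$, and the jackknife is too large by the factor $1/(1-\gamma)$. The pairs and residual bootstraps are also inconsistent (Cattaneo et al., 2018; El Karoui and Purdom, 2018; see also Clarté et al., 2024). At $\gamma=1/2$, a sampler matched perfectly to the sandwich gives 95% intervals with about 83% coverage.

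We ask whether the sampling error can still be recovered from one data set, without a model for the covariates or the responses. We show that it can. To our knowledge, ours is the first resampling method proved consistent for the full-data estimator in this generality. Table 1 compares it with existing approaches.

**Table 1.** Approaches to estimating sampling variance.

| Approach | $D\asymp N$ | General covariates | General loss | Full-data estimator |
|---|---|---|---|---|
| Sandwich tuning, bootstrap, jackknife | ✗ | ✓ | ✓ | ✓ |
| Many-covariate corrections | ✓ | ✓ | ✗ | ✓ |
| Mean-field adjustments | ✓ | ✗ | ✓ | ✓ |
| Disjoint subsamples | ✓ | ✓ | ✓ | ✗ |
| Overlap extrapolation (this work) | ✓ | ✓ | ✓ | ✓ |

The paper makes four contributions.

1. **(major)** We construct a variance estimator with arbitrarily small relative bias for *every* bounded symmetric statistic, using an arbitrarily small fraction of spare data (Section 4.1).
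2. **(major)** We prove asymptotic normality, and consistency of this estimator, under one stability condition on the effect of adding an observation (Section 4.2).
3. **(major)** We verify the condition for SG(L)D with $D=O(N)$. This gives calibrated intervals and a Bernstein–von Mises theorem for the sampler (Sections 4.2, 5 and 6).
4. **(minor)** We show that no subsampling method with polynomially many reruns has a polynomial rate for the full-data variance over this class of statistics (Section 4.3).

## 2 Background

### 2.1 Setting

The observations $(x_i,y_i)$, $i\le N$, are i.i.d. on a standard Borel space, with $x_i\in\mathbb R^{D\times K}$. The loss is $\varphi(x^\top\theta,y)$, and $\psi(s,y)=\nabla_s\varphi(s,y)$. Generalized linear models have $K=1$. A network with input $u$ and $K$ hidden units has $x=I_K\otimes u$. We write $|\cdot|$ for Euclidean and operator norms.

We attach the algorithm's randomness to the observations. Observation $i$ receives independent minibatch indicators $b_{it}\sim\mathrm{Bernoulli}(B/N)$ and noise vectors $\xi_{it}\sim\mathcal N(0,I_D)$, which we call its marks. Let $z_i$ be the marked observation and $P$ its law. Data sets are multisets. We write $S_n=\{z_1,\dots,z_n\}$, and $S_A=\{z_i:i\in A\}$ for an index set $A$.

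On a data set $S$, starting from a fixed $\theta_0$, the algorithm runs
$$
\theta_{t+1}=\theta_t-\Lambda\Big\{\Gamma\theta_t+\frac1B\sum_{i\in S}b_{it}\,x_i\psi(x_i^\top\theta_t,y_i)\Big\}+\sqrt{\frac{2\Lambda}{\beta N}}\sum_{i\in S}\xi_{it},\qquad t<T. \tag{1}
$$
The step size matrix $\Lambda\succ0$ and the ridge matrix $\Gamma$ are deterministic. On $S_N$ this is SGLD with inverse temperature $\beta$ and expected batch size $B$. Taking $\beta=\infty$ gives SGD.

Fix a unit vector $a$ and weights $w_t\ge0$ that sum to one, so that both last iterates and averages are allowed. The statistic of interest is
$$
F(S)=\sqrt N\sum_{t\le T}w_t\,a^\top\theta_t(S),\qquad\text{clipped to }[-N,N]. \tag{2}
$$
Clipping only serves to control moments. Under our assumptions it acts with exponentially small probability.

### 2.2 Uncertainty Quantification

Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $F(S_n)$. Our goal is to estimate the law of $F(S_N)-\mu_N$, which is what the sandwich covariance (White, 1982) provides in fixed dimension.

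The mean $\mu_N$ is the usual inferential target for complex learning algorithms (Mentch and Hooker, 2016). Intervals that cover it meet the reproducibility criterion of Huggins and Miller (2024), which asks that intervals from independent data sets overlap. In regression with symmetric errors, $\mu_N/\sqrt N$ is the true coefficient up to a negligible error (Section 6.1). In general the two differ (Sur and Candès, 2019), and we do not correct that bias.

## 3 Variance Proxies

One identity helps organize the existing methods. Obtain $S_n^\rho$ from $S_n$ by keeping each observation independently with probability $\rho$, and otherwise replacing it with a fresh one. The decomposition of Hoeffding (1948) gives numbers $v_k\ge0$ such that
$$
W(\rho):=\tfrac12\mathbb E\{F(S_n)-F(S_n^\rho)\}^2=\sum_{k=1}^nv_k(1-\rho^k),\qquad \sigma_n^2=W(0)=\sum_{k=1}^nv_k. \tag{3}
$$
Here $v_k$ is the variance due to interactions among exactly $k$ observations.

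**Linearization.** Classical methods rely on $v_1$ dominating the sum. The jackknife, for example, estimates $\sum_kkv_k$ (Efron and Stein, 1981). For Z-estimators it is consistent when $D^{3/2}\ll N$ (Lin et al., 2024). Higher-order debiasing gives normal limits for linear projection parameters when $D\log^2N\ll N$ (Chang and Kuchibhotla, 2026). When $D\asymp N$, the terms with $k\ge2$ generally carry a constant share of the variance.

**Model-specific corrections.** For least squares, algebraic identities give valid standard errors with many covariates (Cattaneo et al., 2018; Kline et al., 2020). Mean-field theory handles other losses and iterative algorithms (El Karoui et al., 2013; Sur and Candès, 2019; Bellec, 2022; Bellec and Tan, 2024; Han and Xu, 2024). It can also remove bias. However, it uses covariates built from Gaussian or independent entries, together with a model for the response.

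**Disjoint subsamples.** If $n\le N/2$, two disjoint subsamples give an unbiased estimate of $W(0)$ (Wang and Lindsay, 2014; Xu et al., 2024). In proportional dimension, no universal factor converts the half-data variance into the full-data variance. The half-data estimator may not even exist.

## 4 A New Variance Proxy for SG(L)D

Fix a hold-out fraction $h\in(0,1/2]$ and put $n=N-\lceil hN\rceil$. The spare observations let us measure $W(\rho)$ for $\rho\ge1-h/2$.

Choose a uniformly random $n$-subset $A$ of the indices, and draw $J\sim\mathrm{Bin}(n,1-\rho)$. Form $A'$ by exchanging $\min(J,N-n)$ uniformly chosen members of $A$ for uniformly chosen non-members. Let $\widehat W(\rho)$ be the average of $\frac12\{F(S_A)-F(S_{A'})\}^2$ over $R$ independent draws. Observations keep their marks in every rerun.

We then extrapolate to $\rho=0$. Take a polynomial $Q(x)=\sum_jc_jx^j$ with $Q(1)=1$, and $r\in(0,1)$ with $r^{\deg Q}\ge1-h/2$. Set
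$$
\widehat\sigma^2=\sum_{j\ge1}c_j\widehat W(r^j),\qquad \widehat\sigma=\sqrt{\max(\widehat\sigma^2,0)}. \tag{4}
$$
Our default choice depends on an integer $l\ge1$. With $m=l\lceil200/h^2\rceil$, $r=1-h/(4m)$, and $\mathsf T_m$ the Chebyshev polynomial, it is
$$
Q(x)=\frac{\mathsf T_m(2x/r^l-1)}{\mathsf T_m(2/r^l-1)}\prod_{k=1}^l\frac{x-r^k}{1-r^k}. \tag{5}
$$

We make three assumptions, with a common constant $L\ge2$.

**(A)** *Scaling and tails.* We have $D\le LN$, $K\le L$, $N/L\le B\le N$, $\beta\ge N/L$, $T\le N^L$, and $|\Lambda|,|\Gamma|,|\theta_0|\le L$. Also $\mathbb E e^{|\psi(0,y)|^2/L^2}\le2$, and $\mathbb E e^{|x^\top u|^2/L^2}\le2$ for all unit vectors $u$.

**(B)** *Smoothness.* The first three derivatives of $\psi(\cdot,y)$ are continuous and bounded by $L$.

**(C)** *Horizon.* One of the following holds.

- **(C1)** $T\le L$.
- **(C2)** For each $n'\in[(1-1/L)N,N]$, with probability at least $1-Le^{-N/L}$,
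$$
\sup_{s_1,\dots,s_{n'}}\Big|I-\Lambda\Big\{\Gamma+\frac1B\sum_{i\le n'}b_{i0}\,x_i\psi'(s_i,y_i)x_i^\top\Big\}\Big|\le1-\frac1L .
$$

Condition (C1) requires no convexity. Condition (C2) makes each step a contraction. Nothing is assumed about the dependence among the coordinates of $x$, or between $x$ and $y$.

**Theorem 4.1.** *Suppose (A)–(C) hold. Let $N^{-1/2}\le h\le1/(4L)$ and use the polynomial (5). There is a constant $C$, depending only on $L$, such that*
$$
\sup_u\big|\mathbb P\{F(S_{n'})-\mu_{n'}\le u\sigma_{n'}\}-\Phi(u)\big|\le C(1+\sigma_{n'}^{-1})N^{-1/64}\qquad(n\le n'\le N), \tag{6}
$$
$$
\mathbb E|\widehat\sigma^2-\sigma_n^2|\le Ce^{-l}+Ce^{Cl/h^2}\big(R^{-1/2}+N^{-1/32}\big), \tag{7}
$$
$$
|\sigma_N^2-\sigma_n^2|\le Ch^{1/8}. \tag{8}
$$

**Corollary 4.2.** *Suppose (A)–(C) hold, take $R=\lceil N^{1/16}\rceil$, and fix $u>0$.*

*(i) Take $h=(\log N)^{-1/3}$ and $l=\lceil\log\log N\rceil$. For large $N$, $\mathbb E|\widehat\sigma^2-\sigma_N^2|\le C(\log N)^{-1/24}$. If $\sigma_N\ge1/L$, then*
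$$
\mathbb P\{\mu_N\in F(S_N)\pm u\widehat\sigma\}\to2\Phi(u)-1,
$$
*uniformly over all problems satisfying the assumptions.*

*(ii) Fix $h\le1/(4L)$ and take $l=\lceil ch^2\log N\rceil$ for a small $c=c(L)$. If $\sigma_n\ge1/L$, the interval $F(S_n)\pm u\widehat\sigma$ covers $\mu_n$ with probability $2\Phi(u)-1+O(N^{-c'h^2})$, where $c'=c'(L)>0$.*

Theorem 4.1 follows from the results of the next two subsections. All proofs are in Appendix A.

### 4.1 Bias Analysis

Put $\varepsilon(Q)=\sup_{k\ge1}|Q(r^k)|$, where $k$ ranges over the integers, and $\|Q\|_1=\sum_j|c_j|$.

**Proposition 4.3.** *For every bounded symmetric statistic $F$ and every $P$,*
$$
|\mathbb E\widehat\sigma^2-\sigma_n^2|\le\sigma_n^2\big\{\varepsilon(Q)+\|Q\|_1e^{-hN/6}\big\}.
$$
*The polynomial (5) has $\varepsilon(Q)\le2e^{-l}$ and $\|Q\|_1\le e^{Cl/h^2}$, with $C$ universal.*

Extrapolating resampling estimates is an old idea (Bickel and Yahav, 1988), as is correcting the jackknife order by order (Houdré, 1997). Polynomials like (5) come from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). Here they control all interaction orders at once, so the $v_k$ need not decay.

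### 4.2 Error Analysis

We still need $F$ to be nearly normal, and $\widehat W$ to concentrate although it is computed from a single data set. Both follow from a property of the *influence function at $S$*,
$$
\phi_S(z)=\sqrt N\Big\{F(S+z)-\int F(S+z')\,P(dz')\Big\}.
$$
Let $d(S,S')$ be the size of the symmetric difference. Given $h_0\le1/2$, call a size *admissible* if it lies in $[(1-h_0)N-2,\,N-1]$.

**Definition.** A bounded symmetric statistic has *stable influence*, with parameters $\alpha\in(0,1/4]$, $M_0$ and $h_0$, if there is a function $M$ with the following properties. For admissible $n'$, $\mathbb EM(S_{n'})^8\le M_0^8$. For all $S,S'$ of admissible size,
$$
\|\phi_S\|_{L^4(P)}\le M(S),\qquad
\|\phi_S-\phi_{S'}\|_{L^2(P)}\le\{M(S)+M(S')\}\Big(\frac{d(S,S')}N\Big)^{\alpha}. \tag{9}
$$

Classical theory asks $\phi_S$ to be close to a deterministic function. Condition (9) only asks it to change little when a small fraction of the data changes. Influence functions from independent data sets may stay far apart.

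**Theorem 4.4.** *Let $F$ be any statistic with stable influence, and let $N^{-1/2}\le h\le h_0$. With $C$ depending only on $\alpha$ and $M_0$, the bound (6) holds with exponent $\alpha/8$ in place of $1/64$. Moreover, for every $Q$ and $r$ allowed in (4),*
$$
\mathbb E|\widehat\sigma^2-\sigma_n^2|\le C\big\{\varepsilon(Q)+\|Q\|_1(R^{-1/2}+N^{-\alpha/4})\big\},\qquad|\sigma_N^2-\sigma_n^2|\le Ch^\alpha .
$$

As in Chatterjee (2008), normality comes from concentration of products of single-observation perturbations. We obtain that concentration from the transport inequality of Marton (1986). Any two events of probability at least $1/2$ can be linked by changing about $\sqrt N$ observations, and by (9) such a change barely moves $\phi_S$.

**Theorem 4.5.** *Under (A)–(C), the statistic (2) has stable influence with $\alpha=1/8$, $h_0=1/(4L)$, and $M_0$ depending only on $L$.*

The proof is a leave-one-out analysis in the tradition of El Karoui et al. (2013), but it never identifies a limiting model. This is why general covariates are allowed. Under (C1) the proof also covers momentum, since adding the velocity to the state preserves the form (A.4) used there.

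These results also describe the distribution that the sampler reports. Let $\mathcal D$ be the unmarked data, and put
$$
\bar F=\mathbb E[F(S_N)\mid\mathcal D],\qquad\tau^2=\mathbb E\{F(S_N)-\bar F\}^2.
$$

**Corollary 4.6.** *Under (A)–(C), the conclusions of Theorem 4.1 also hold for the statistic $\bar F$, and*
$$
\mathbb E\sup_u\big|\mathbb P\{F(S_N)-\bar F\le u\tau\mid\mathcal D\}-\Phi(u)\big|\le C(1+\tau^{-1})N^{-1/80}.
$$

Thus, in each fixed direction, the sampler is approximately Gaussian with a deterministic spread $\tau$. If $\tau$ and $\mathrm{sd}(\bar F)$ are bounded below, rescaling its draws about $\bar F$ by $\mathrm{sd}(\bar F)/\tau$ calibrates its equal-tailed credible intervals. Estimator (4) supplies the unknown numerator.

### 4.3 A Limit on Resampling

The rate in Corollary 4.2(i) is slow. Over the class of Theorem 4.4, only the power of the logarithm can be improved.

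Call an estimator an *$N^b$-query estimator* if it sees the data and the values of $F$ on at most $N^b$ subsets of the sample. It may choose the subsets adaptively and at random, but it has no other access to $F$.

**Theorem 4.7.** *There are a law $P$ and a universal $M_0$ with the following property. For every $b\ge1$, all large $N$, and every $N^b$-query estimator $\widetilde\sigma^2$, some $F$ with stable influence and parameters $(1/4,M_0,1/2)$ satisfies*
$$
\mathbb P\{|\widetilde\sigma^2-\sigma_N^2|\ge c_b(\log N)^{-4}\}\ge1/4,
$$
*where $c_b>0$ depends only on $b$.*

## 5 A General Procedure for Calibrated Intervals

**Algorithm 1.** Overlap extrapolation.

*Input:* the data, the settings of (1), a direction $a$, a normal quantile $u$, and $h,Q,r,R$.

1. Draw marks for each observation and run (1) to obtain $F(S_N)$.
2. For $j=1,\dots,\deg Q$, draw $R$ pairs $(A,A')$ at overlap $r^j$. Rerun (1) on each subsample and compute $\widehat W(r^j)$.
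3. Compute $\widehat\sigma$ from (4) and return $N^{-1/2}\{F(S_N)\pm u\widehat\sigma\}$.

The procedure uses $2R\deg Q$ reruns, which can be done in parallel, and it forms no Hessian. For fixed $h$ and large $N$, (7) shows that accuracy $\epsilon$ needs a number of reruns that is polynomial in $1/\epsilon$ and independent of $N$ and $D$.

The constants in (5) are chosen for a short proof and are too large for practical use. Theorem 4.4 applies to any $Q$, so its bound can instead be minimized over the coefficients, which is a convex problem.

## 6 Examples

### 6.1 Robust Linear Regression

Let $y=x^\top\theta_\star+e$ with $|\theta_\star|$ bounded. Suppose $e$ is sub-Gaussian and symmetric given $x$, with arbitrary heteroskedasticity. Use an even, strongly convex loss of the residual whose derivatives of orders two to four are bounded. Take $\Gamma=0$ and $\Lambda=\lambda I$ with a small fixed $\lambda$.

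Standard singular value bounds (Vershynin, 2012) give (C2) in two cases. The first is a well-conditioned Gaussian design with $D\le(1-c)B$, for any fixed $c>0$. The second is any well-conditioned sub-Gaussian design with $D/B$ below a constant.

If the chain starts at $\theta_\star$, reversing the signs of all $e_i$ and $\xi_{it}$ reverses the sign of $\theta_t-\theta_\star$. By contraction, any other starting point is forgotten geometrically fast. Hence $\mu_N=\sqrt N\,a^\top\theta_\star+o(1)$, provided $w_t=0$ during a burn-in of $C\log N$ steps.

Corollary 4.2 therefore gives asymptotically exact intervals for $a^\top\theta_\star$ itself. With full batches and Gaussian covariates this covers every limit $D/N<1$, the regime studied by El Karoui and Purdom (2018).

### 6.2 Logistic Regression

Take $\Gamma$ to be a fixed positive multiple of $I$, and $\Lambda=\lambda I$ with $\lambda$ small. The matrix in braces in (C2) then has eigenvalues between two positive constants, with exponentially high probability. So the results hold for every bounded ratio $D/N$, every sub-Gaussian design and every conditional law of the labels.

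### 6.3 Neural Networks

Consider a $\tanh$ network with $K$ hidden units and fixed bounded output weights, trained with the logistic loss. It satisfies (B). So does the non-convex $\beta$-divergence loss for Gaussian regression with fixed scale, used by Wang, Ding and Huggins (2026). Under (C1) both are covered, whether or not the iterates are near a minimizer.

## 7 Conclusion

The sampling distribution of large-batch SG(L)D can be estimated from one data set when $D\asymp N$, with no model for the data beyond tail bounds. The same procedure works for any algorithm with stable influence.

Several limitations remain. Our intervals target the mean output, which equals a population parameter only under further structure such as symmetry. We have not verified stable influence for small batches or for long non-convex runs. The results are theoretical, and we report no experiments. Finally, Theorem 4.7 leaves open whether methods that use the internal structure of SG(L)D can attain polynomial rates for the full-data variance.

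## Appendix A. Proofs

### A.1 Proof of Proposition 4.3

Let $\mathsf K(i)=\mathrm{Var}\,\mathbb E[F(S_n)\mid z_1,\dots,z_i]\in[0,\sigma_n^2]$. For fixed $n$-sets $A,A'$, the covariance of $F(S_A)$ and $F(S_{A'})$ is $\mathsf K(|A\cap A'|)$. Therefore
$$
W(\rho)=\sigma_n^2-\mathbb E\mathsf K(n-J),\qquad\mathbb E\widehat W(\rho)=\sigma_n^2-\mathbb E\mathsf K(n-\min(J,N-n)).
$$
Since $\mathbb EJ\le hN/2$, Chernoff's bound gives $\mathbb P(J>N-n)\le e^{-hN/6}$. The two expressions thus differ by at most $\sigma_n^2e^{-hN/6}$. By (3) and $Q(1)=1$,
$$
\sum_{j\ge1}c_jW(r^j)=\sum_kv_k\{1-Q(r^k)\}.
$$
This proves the first claim.

Now consider (5), and write $\nu=\lceil200/h^2\rceil$, so $m=\nu l$. The degree is at most $2m$, and $r^{2m}\ge1-h/2$. For $k\le l$ we have $1-r^k\ge kh/(8m)$. Using $l!\ge(l/e)^l$,
$$
\prod_{k\le l}(1-r^k)\ge\Big(\frac h{8e\nu}\Big)^l.
$$
If $\tanh s=\sqrt{1-r^l}$, then $2/r^l-1=\cosh2s$ and $s\ge\sqrt{h/(8\nu)}$. Hence
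$$
\mathsf T_m(2/r^l-1)=\cosh(2ms)\ge\tfrac12e^{l\sqrt{\nu h/2}}\ge\tfrac12e^{10l/\sqrt h}.
$$
We have $Q(r^k)=0$ for $k\le l$. For $k>l$, the Chebyshev numerator and each factor $x-r^j$ are at most one in modulus at $x=r^k$. Since $\nu\le201/h^2$ and $h\le1/2$,
$$
\varepsilon(Q)\le2\big(1608\,e\,h^{-3}e^{-10/\sqrt h}\big)^l\le2e^{-l}.
$$
All zeros of $Q$ are positive, so its coefficients alternate in sign. Using $\mathsf T_m(x)\le(2x)^m$ for $x\ge1$, we get
$$
\|Q\|_1=|Q(-1)|\le8^m(16e\nu/h)^l\le e^{Cl/h^2}.\qquad∎
$$

### A.2 Proof of Theorem 4.4

**Lemma A.1.** *Let $z_1,\dots,z_{2N}$ be i.i.d., and let $I,I'$ be index sets of admissible size. Then $\Psi=\langle\phi_{S_I},\phi_{S_{I'}}\rangle_{L^2(P)}$ has variance at most $CN^{-\alpha}$.*

*Proof.* Put $\bar M=M(S_I)+M(S_{I'})$. For sequences $\mathbf z,\mathbf z'$ at Hamming distance $H$, condition (9) gives
$$
|\Psi(\mathbf z)-\Psi(\mathbf z')|\le C\{\bar M(\mathbf z)^2+\bar M(\mathbf z')^2\}(H/N)^\alpha.
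$$
Let $\Psi_0$ be a median of $\Psi$, and let $P_\pm$ be $P^{\otimes2N}$ conditioned on $\pm(\Psi-\Psi_0)\ge0$. Both have density at most $2$.

Marton's inequality states that a law with relative entropy $\mathcal H$ from a product measure on $2N$ coordinates can be coupled to that measure with expected Hamming distance at most $\sqrt{N\mathcal H}$. Gluing two such couplings gives $\mathbf z^\pm\sim P_\pm$ with $\mathbb EH\le2\sqrt N$.

Since $\Psi(\mathbf z^-)\le\Psi_0\le\Psi(\mathbf z^+)$,
$$
\mathbb E(\Psi-\Psi_0)^2\le\mathbb E\{\Psi(\mathbf z^+)-\Psi(\mathbf z^-)\}^2\le C(\mathbb E\bar M^8)^{1/2}\{\mathbb E(H/N)^{4\alpha}\}^{1/2}\le CN^{-\alpha}.
$$
The last step is Jensen's inequality, as $4\alpha\le1$. ∎

**Lemma A.2.** *Let $U$ be a sum of at most four terms $\pm\{F(S_A)-\mu_{|A|}\}$, where each $A\subseteq\{1,\dots,N\}$ is fixed and $|A|-1$ is admissible. Put $s^2=\mathbb EU^2$. Then $\mathbb EU^4\le C$, and*
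$$
|\mathbb EU^4-3s^4|\le CN^{-\alpha/2},\qquad|\mathbb Ee^{itU}-e^{-t^2s^2/2}|\le C(t^2+|t|^3)N^{-\alpha/2}. \tag{A.1}
$$

*Proof.* Let $\mathcal F_j=\sigma(z_1,\dots,z_j)$, $U_j=\mathbb E[U\mid\mathcal F_j]$ and $\Delta_j=U_j-U_{j-1}$. Put $V_j=\mathbb E[\Delta_j^2\mid\mathcal F_{j-1}]$ and $s_j^2=\mathbb EV_j$. Then
$$
\Delta_j=N^{-1/2}\sum_{A\ni j}\pm\,\mathbb E[\phi_{S_{A\setminus j}}(z_j)\mid\mathcal F_j].
$$
Expand the square, using independent copies of $z_{j+1},\dots,z_N$ in the second factor. This writes $NV_j$ as a signed sum of at most sixteen terms $\mathbb E[\Psi\mid\mathcal F_{j-1}]$, with $\Psi$ as in Lemma A.1. By (9) and that lemma,
$$
\|\Delta_j\|_4\le CN^{-1/2},\qquad\|V_j-s_j^2\|_2\le CN^{-1-\alpha/2}. \tag{A.2}
$$
Burkholder's inequality gives $\|U_j\|_4\le C$. Expanding $(U_{j-1}+\Delta_j)^4$ and applying Hölder's inequality gives
$$
\mathbb EU_j^4-\mathbb EU_{j-1}^4=6s_j^2\sum_{i<j}s_i^2+O(N^{-1-\alpha/2}).
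$$
Summing over $j$ proves the first bound in (A.1), because $\sum_js_j^4\le C/N$. Taylor's theorem and (A.2) also give
$$
\big|\mathbb Ee^{itU_j}-e^{-t^2s_j^2/2}\,\mathbb Ee^{itU_{j-1}}\big|\le Ct^2N^{-1-\alpha/2}+C|t|^3N^{-3/2}.
$$
Telescoping proves the second bound. ∎

*Normality.* Apply Esseen's smoothing inequality to (A.1) with cutoff $N^{\alpha/8}$. The Kolmogorov distance is at most $C(1+s^{-1})N^{-\alpha/8}$.

*Variance estimation.* Take independent draws $(A_1,A_1')$ and $(A_2,A_2')$ at the same overlap, and put $Y_j=F(S_{A_j})-F(S_{A_j'})$. Given the index sets, $Y_1$ and $Y_2$ are centered. Denote their conditional variances by $\omega_1,\omega_2$ and their conditional covariance by $\omega_{12}$. Apply (A.1) to each term of
$$
12Y_1^2Y_2^2=(Y_1+Y_2)^4+(Y_1-Y_2)^4-2Y_1^4-2Y_2^4.
$$
The conditional mean of $Y_1^2Y_2^2$ is then $\omega_1\omega_2+2\omega_{12}^2+O(N^{-\alpha/2})$. Since $\omega_1$ and $\omega_2$ are independent,
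$$
\mathrm{Cov}(Y_1^2,Y_2^2)=2\mathbb E\omega_{12}^2+O(N^{-\alpha/2}). \tag{A.3}
$$
Next,
$$
\omega_{12}=\mathsf K(|A_1\cap A_2|)-\mathsf K(|A_1\cap A_2'|)-\mathsf K(|A_1'\cap A_2|)+\mathsf K(|A_1'\cap A_2'|).
$$
Each intersection is between two independent uniform $n$-subsets. So all four sizes have the same hypergeometric law, with variance at most $N$. By (A.2), the increments of $\mathsf K$ are at most $C/N$. Hence $\mathbb E\omega_{12}^2\le C/N$.

It follows from (A.3) that $\mathrm{Var}\,\widehat W(\rho)\le C(R^{-1}+N^{-\alpha/2})$. Combining this with Proposition 4.3 and $\sigma_n^2\le C$ gives the claim.

*Changing the sample size.* Apply the Efron–Stein inequality to $F(S_N)-F(S_n)$. An index $j\le n$ contributes
$$
N^{-1}\mathbb E\|\phi_{S_N\setminus z_j}-\phi_{S_n\setminus z_j}\|_2^2\le Ch^{2\alpha}/N.
$$
Each of the remaining $N-n\le2hN$ indices contributes at most $C/N$. Thus $|\sigma_N-\sigma_n|\le Ch^\alpha$, and both standard deviations are bounded. ∎

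### A.3 Proof of Theorem 4.5

Constants depend only on $L$ and on the moment order $p\ge4$. We may assume $N$ is large, since $|F|\le N$.

**Step 0: good data sets.** Define
$$
X_{it}=\big[x_i,\ \Lambda x_i,\ \sqrt{2N\Lambda/\beta}\,\xi_{it}\big],\qquad g_{it}(s_1,s_2,s_3)=\big(0,\ -\tfrac NBb_{it}\psi(s_1,y_i),\ 1\big).
$$
Then (1) reads $\theta_{t+1}=G_t^S(\theta_t)$, where
$$
G_t^S(\theta)=(I-\Lambda\Gamma)\theta+\frac1N\sum_{i\in S}X_{it}\,g_{it}(X_{it}^\top\theta). \tag{A.4}
$$
The first three derivatives of $g_{it}$ are bounded. Both $g_{it}(0)$ and $X_{it}^\top u$, for unit $u$, are uniformly sub-Gaussian.

Call $S$ *good* if the following hold for every $t<T$.

- **(G1)** $|\sum_{i\in S}X_{it}X_{it}^\top|\le C_1N$ and $\sum_{i\in S}|g_{it}(0)|^2\le C_1N$.
- **(G2)** For all $s_i$, and all $S^\circ\subseteq S$ with $|S\setminus S^\circ|\le\eta_0N$,
$$
\Big|I-\Lambda\Gamma+N^{-1}\sum_{i\in S^\circ}X_{it}g_{it}'(s_i)X_{it}^\top\Big|\le q.
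$$

For large $C_1$, (G1) fails with probability at most $Ce^{-cN}$. This follows from the exponential Markov inequality and a union bound over $t$ and a $1/2$-net of the sphere of size at most $5^D$.

Under (C1), (G1) implies (G2) with a constant $q\ge1$. Under (C2), take $q=1-1/L$. In both cases choose $\eta_0\le1/(4L)$ so small that there are at most $e^{N/(2L)}$ sets $S^\circ$. A union bound then shows that $S_{n'}$ is good with probability at least $1-Ce^{-cN}$, for $(1-h_0)N-2\le n'\le N$. We also have
$$
q\ge1/2,\qquad\sum_{j\le T}(j+1)^2q^j\le C. \tag{A.5}
$$

On a good set, $|X_{it}|\le C\sqrt N$, and for all vectors $u$ and $u_i$,
$$
\frac1N\sum_i|X_{it}^\top u|^2\le C|u|^2,\qquad\Big|\frac1N\sum_iX_{it}u_i\Big|^2\le\frac CN\sum_i|u_i|^2. \tag{A.6}
$$
Also $|\theta_{t+1}|\le q|\theta_t|+C$. So $|\theta_t|\le C$, and clipping is inactive.

Centering at most doubles norms, so it suffices to prove (9) for $\sqrt N\{F(S+z)-F(S)\}$. This function is bounded by $2N^{3/2}$. Let $\pi(S)$ be the probability over $z$ that $S$ or $S+z$ is not good. Adding $4N^2\pi(S)^{1/4}$ to $M(S)$ accounts for these exceptional cases in both parts of (9), and this term has bounded moments.

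We may therefore restrict to good data sets, and to those $z$ for which the enlarged data sets are good. Below, $\|\cdot\|_p$ is the $L^p$ norm in $z$ restricted to that event, with the data sets fixed. We write $X_t,g_t$ for the quantities belonging to $z$. They satisfy
$$
|X_t|\le C\sqrt N,\qquad\|g_t(0)\|_p\le C,\qquad\|X_t^\top u\|_p\le C|u|\quad\text{for $u$ not depending on $z$}.
$$
Put $\theta_t=\theta_t(S)$ and $\delta_t=\theta_t(S+z)-\theta_t$. By averaging with the weights $w_t$, it is enough to treat $Na^\top\delta_{t_*}$ for a single $t_*\le T$.

**Step 1: bounded influence.** Let $J_t$ be the Jacobian of $G_t^S$ at $\theta_t$. We linearize the contributions of the old observations and keep that of the new one exact. Define $\epsilon_0=0$ and $\epsilon_{t+1}=\Pi_t(\epsilon_t)$, where
$$
\Pi_t(u)=J_tu+N^{-1}X_tg_t(X_t^\top(\theta_t+u)).
$$
By (G2) for $S+z$, the map $\Pi_t$ is $q$-Lipschitz. Since $\|\Pi_t(0)\|_p\le CN^{-1/2}$, we get $\|\epsilon_t\|_p\le CN^{-1/2}$. Hence $\gamma_t=g_t(X_t^\top(\theta_t+\epsilon_t))$ has $\|\gamma_t\|_p\le C$. Unrolling the recursion gives
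$$
\epsilon_t=N^{-1}\sum_{s<t}J_{t-1}\cdots J_{s+1}X_s\gamma_s.
$$
The Jacobians do not depend on $z$, so Hölder's inequality gives $\|u^\top\epsilon_t\|_p\le C|u|/N$. Applying this row by row, for any matrix $U$ not depending on $z$,
$$
\|U\epsilon_t\|_p\le C\|U\|_{\mathrm F}/N. \tag{A.7}
$$

Let $\mathcal R_t(u)=G_t^S(\theta_t+u)-G_t^S(\theta_t)-J_tu$. By (A.6) and Taylor's theorem,
$$
|\mathcal R_t(\epsilon_t)|^2\le CN^{-1}\sum_i|X_{it}^\top\epsilon_t|^4.
$$
So (A.7) gives $\|\mathcal R_t(\epsilon_t)\|_p\le C/N$. Moreover,
$$
\delta_{t+1}-\epsilon_{t+1}=G_t^{S+z}(\theta_t+\delta_t)-G_t^{S+z}(\theta_t+\epsilon_t)+\mathcal R_t(\epsilon_t).
$$
Writing $e_{it}=\sqrt NX_{it}^\top\delta_t$ for $i\in S$, we conclude that
$$
\|\delta_t-\epsilon_t\|_p\le C/N,\quad\|\delta_t\|_p\le CN^{-1/2},\quad\|e_{it}\|_p\le C,\quad\|Na^\top\delta_t\|_p\le C. \tag{A.8}
$$
The last bound is the first part of (9).

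**Step 2: an expansion of the influence.** Define backward vectors by $a_{t_*}=a$ and $a_t=J_t^\top a_{t+1}$. With $\bar t=t_*-t$, we have $|a_t|\le q^{\bar t}$. Since $\delta_{t+1}=\Pi_t(\delta_t)+\mathcal R_t(\delta_t)$, telescoping $a_t^\top\delta_t$ gives
$$
Na^\top\delta_{t_*}=\sum_{t<t_*}(\mathrm I_t+\mathrm{II}_t+\mathrm{III}_t), \tag{A.9}
$$
where
$$
\mathrm I_t=a_{t+1}^\top X_t\,g_t(X_t^\top(\theta_t+\delta_t)),\qquad
\mathrm{II}_t=\frac1{2N}\sum_{i\in S}a_{t+1}^\top X_{it}\,g_{it}''(X_{it}^\top\theta_t)[e_{it},e_{it}],
$$
and $|\mathrm{III}_t|\le CN^{-3/2}\sum_i|X_{it}^\top a_{t+1}|\,|e_{it}|^3$. By (A.5), (A.6) and (A.8), $\sum_t\|\mathrm{III}_t\|_p\le CN^{-1/2}$.

**Step 3: empirical fourth moments.** For good $S$, define
$$
M_{1t}(S)^4=\frac1N\sum_{i\in S}|g_{it}(X_{it}^\top\theta_t)|^4,\qquad M_{2t}(S)^4=\frac1N\sum_{i\in S}|X_{it}^\top a_{t+1}|^4.
$$
Set both to zero for other $S$. We claim that, for admissible $n'$,
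$$
\mathbb EM_{1t}(S_{n'})^p\le C,\qquad\mathbb EM_{2t}(S_{n'})^p\le C(\bar tq^{\bar t})^p. \tag{A.10}
$$

By Jensen's inequality and exchangeability, it suffices to bound the $p$th moments of the quantities belonging to one observation $z$, where $S_{n'}=S+z$ is good. Step 1 applies here, because it used only (G1), and (G2) without deletions. The set $S$ inherits both from $S+z$.

The first claim follows from $\|g_t(X_t^\top(\theta_t+\delta_t))\|_p\le C$.

For the second, use tildes for quantities computed from $S+z$. Then
$$
\tilde a_t-a_t=\tilde J_t^\top(\tilde a_{t+1}-a_{t+1})+(\tilde J_t-J_t)^\top a_{t+1}.
$$
By (A.6), the last term has Euclidean norm at most
$$
CN^{-1/2}|X_t^\top a_{t+1}|+C\Big(N^{-2}\sum_{i\in S}|e_{it}|^2|X_{it}^\top a_{t+1}|^2\Big)^{1/2}.
$$
By Minkowski's inequality, its $L^p$ norm is at most $CN^{-1/2}|a_{t+1}|$. Hence $\|\tilde a_t-a_t\|_p\le CN^{-1/2}\bar tq^{\bar t}$. Since $|X_t|\le C\sqrt N$, we obtain $\|X_t^\top\tilde a_{t+1}\|_p\le C\bar tq^{\bar t}$. This proves (A.10).

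**Step 4: comparing two data sets.** Let $S\ne S'$ be good, and put $\eta=d(S,S')/N\ge1/N$. If $\eta>\eta_0$, the second part of (9) follows from the first. Assume $\eta\le\eta_0$ and put $S^\circ=S\cap S'$.

Except on $g$, primes now denote quantities computed from $S'$. Let $\mathcal M$ stand for any expression $M(S)+M(S')$ where $M\ge1$ has every moment bounded by a constant. The function $M$ may depend on $t$. Products of such expressions, and sums with summable weights, are bounded by expressions of the same form.

*Iterates.* By (A.6) and Cauchy–Schwarz,
$$
|G_t^S(\theta_t)-G_t^{S^\circ}(\theta_t)|\le C\eta^{1/4}M_{1t}(S),
$$
and likewise for $S'$. Since $G_t^{S^\circ}$ is $q$-Lipschitz,
$$
|\theta_t-\theta_t'|\le\mathcal M\eta^{1/4}. \tag{A.11}
$$

*Backward vectors.* Let $J_t^\circ$ be the Jacobian of $G_t^{S^\circ}$ at $\theta_t$. Then
$$
a_t-a_t'=J_t^{\circ\top}(a_{t+1}-a_{t+1}')+(J_t-J_t^\circ)^\top a_{t+1}-(J_t'-J_t^\circ)^\top a_{t+1}'.
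$$
Observations outside $S^\circ$ contribute at most $C\eta^{1/4}\{M_{2t}(S)+M_{2t}(S')\}$ to the last two terms. Shared observations contribute at most
$$
C\Big(\frac1N\sum_{i\in S^\circ}\min\{1,|X_{it}^\top(\theta_t-\theta_t')|\}^2\,|X_{it}^\top a_{t+1}'|^2\Big)^{1/2}\le C|\theta_t-\theta_t'|^{1/2}M_{2t}(S').
$$
Using (A.10) and (A.11) and iterating backward,
$$
|a_t-a_t'|\le\mathcal M\eta^{1/8}\,\bar t^{\,2}q^{\bar t}. \tag{A.12}
$$

*Perturbations.* Condition (G1) implies $\|N^{-1}\sum_iX_{it}U_iX_{it}^\top\|_{\mathrm F}^2\le C\sum_i\|U_i\|_{\mathrm F}^2$ for any matrices $U_i$. Treating shared and unshared observations separately,
$$
\|J_t-J_t'\|_{\mathrm F}\le C\sqrt N(\sqrt\eta+|\theta_t-\theta_t'|).
$$
By (A.7) for $S'$,
$$
\|\Pi_t(\epsilon_t')-\Pi_t'(\epsilon_t')\|_p\le C\|J_t-J_t'\|_{\mathrm F}/N+CN^{-1/2}|\theta_t-\theta_t'|\le\mathcal M\eta^{1/4}N^{-1/2}.
$$
Since $\Pi_t$ is $q$-Lipschitz, a bound of the same form holds for $\|\epsilon_t-\epsilon_t'\|_p$. With (A.8) and $\eta\ge1/N$, this gives
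$$
\sqrt N\|\delta_t-\delta_t'\|_p\le\mathcal M\eta^{1/4}. \tag{A.13}
$$

*Influence.* Put
$$
\Xi_t=|a_{t+1}-a_{t+1}'|+q^{\bar t}\big\{\sqrt\eta+|\theta_t-\theta_t'|+\sqrt N\|\delta_t-\delta_t'\|_4\big\}.
$$
Hölder's inequality and the Lipschitz bound on $g_t$ give $\|\mathrm I_t-\mathrm I_t'\|_2\le C\Xi_t$.

In $\mathrm{II}_t-\mathrm{II}_t'$, the unshared observations contribute at most $C\sqrt\eta\,q^{\bar t}$ in $L^2$. For the shared ones, change $a_{t+1}$, then $\theta_t$, then $e_{it}$. By (A.6) and (A.8), the first two changes cost at most $C|a_{t+1}-a_{t+1}'|$ and $Cq^{\bar t}|\theta_t-\theta_t'|$. The third is bounded pointwise by
$$
C\Big(\frac1N\sum_{i\in S^\circ}|X_{it}^\top a_{t+1}'|^2(|e_{it}|+|e_{it}'|)^2\Big)^{1/2}\Big(\frac1N\sum_{i\in S^\circ}|e_{it}-e_{it}'|^2\Big)^{1/2}.
$$
The first factor has $L^4$ norm at most $Cq^{\bar t}$, and the second is at most $C\sqrt N|\delta_t-\delta_t'|$. Thus $\|\mathrm{II}_t-\mathrm{II}_t'\|_2\le C\Xi_t$ as well.

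Summing in (A.9), and using (A.5) and (A.11)–(A.13), we obtain
$$
\|Na^\top(\delta_{t_*}-\delta_{t_*}')\|_2\le\mathcal M\eta^{1/8}.
$$
This is the second part of (9). ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.2

Theorem 4.1 is Theorem 4.4 with $\alpha=1/8$, which applies by Theorem 4.5. Proposition 4.3 supplies the bounds on $Q$.

In Corollary 4.2(i), $e^{Cl/h^2}=N^{o(1)}$ and $e^{-l}\le1/\log N$, so (8) dominates the error. In (ii), a small enough $c$ gives $e^{Cl/h^2}=O(N^{1/64})$, so (7) is $O(N^{-ch^2})$.

In either case, let $\sigma$ be the relevant standard deviation and $\Delta=\mathbb E|\widehat\sigma^2/\sigma^2-1|$. With probability at least $1-\sqrt\Delta$, the half-width lies between $u\sigma(1-\sqrt\Delta)$ and $u\sigma(1+\sqrt\Delta)$. Applying (6) at these two deterministic half-widths bounds the coverage error by $C(\sqrt\Delta+N^{-1/64})$. ∎

### A.5 Proof of Corollary 4.6

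Define $\bar F$ on any unmarked data set by averaging $F$ over the marks. Its influence function is the corresponding average of the influence function of $F$. When comparing two data sets, give their shared observations the same marks. Jensen's inequality then gives (9) for $\bar F$, with $M$ averaged over the marks. So Theorem 4.4 applies to $\bar F$.

Now give each observation two independent sets of marks, producing statistics $F^{(1)}$ and $F^{(2)}$. Both $F^{(1)}-\bar F$ and $F^{(1)}-F^{(2)}$ have stable influence. They are centered, with variances $\tau^2$ and $2\tau^2$.

Let $\chi(t)=\mathbb E[e^{it(F^{(1)}-\bar F)}\mid\mathcal D]$. Then $\mathbb E\chi(t)$ and $\mathbb E|\chi(t)|^2$ are the characteristic functions of these two statistics. By (A.1),
$$
\mathbb E|\chi(t)-e^{-t^2\tau^2/2}|^2\le C(t^2+|t|^3)N^{-1/16}.
$$
Apply Esseen's inequality conditionally on $\mathcal D$ with cutoff $N^{1/80}$, and take expectations. ∎

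### A.6 Proof of Theorem 4.7

We build two priors on statistics whose variances differ but whose values on subsamples look alike. As in lower bounds for population recovery (Polyanskiy et al., 2017), we use a bounded analytic function that is very small on an interval.

**Construction.** Let $h=1/\{3(2b+6)\log N\}$, and put
$$
H(y)=\exp\{-1/(1+h-y)\}=\sum_k\omega_ky^k.
$$
Since $|H|\le1$ on the disc $|y|<1+h$, we have $|\omega_k|\le(1+h)^{-k}$. Let $H_\pm(y)=\sum_{k\le N}\omega_k^\pm y^k$, using positive and negative parts. On $[0,1]$, $H_+-H_-$ equals $H$ up to an error smaller than any power of $N$.

An observation $z$ is an infinite array of independent fair signs $e_{kj}(z)$ and $e_{*j}(z)$. Draw independent standard normal coefficients $g_{kj}$ and $g_{*j}$ for $j\le m$. We will let $m\to\infty$ with $N$ fixed. For $0\le k\le N$, put $s_k^2=e^{k/N}-1\le2k/N$, and define
$$
Y_k(S)=\frac{e^{-k/2}}{\sqrt m}\sum_{j\le m}g_{kj}\prod_{z\in S}\{1+s_ke_{kj}(z)\},\qquad Y_*(S)=\frac1{\sqrt m}\sum_{j\le m}g_{*j}\prod_{z\in S}e_{*j}(z).
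$$
With the cutoff $\chi(i)=\{1-(N-i)/(hN)\}_+$, set
$$
F_\pm(S)=h^2\chi(|S|)\sum_{k\le N}\sqrt{\omega_k^\pm}\,Y_k(S)+N^{-1}Y_*(S).
$$
The limits below are laws of large numbers in $j$. They hold in every $L^p$, simultaneously over the finitely many subsets of the sample.

**Stable influence.** The influence functions $\phi^k$ of $Y_k$ and $\phi^*$ of $Y_*$ are linear in disjoint families of signs. They are therefore orthogonal, and any linear combination has $L^4$ norm at most twice its $L^2$ norm.

Let $S$ be a sample of size less than $N$, and obtain $S^\circ$ by deleting $d\ge1$ of its points. Then $\|\phi^*_S\|_2^2\to N$, and
$$
\|\phi_S^k\|_2^2\to Ns_k^2e^{-k}e^{k|S|/N}\le2k,
$$
$$
\|\phi_S^k-\phi_{S^\circ}^k\|_2^2\to Ns_k^2e^{-k}\big(e^{k|S|/N}-e^{k|S^\circ|/N}\big)\le2k^2d/N.
$$
The cutoff changes by at most $d/(hN)$, and $\sum_kk^i|\omega_k|\le Ch^{-i-1}$ for $i\le2$. So, in the limit, the influence function of $F_\pm$ satisfies $\|\phi_S\|_4\le C$ and $\|\phi_S-\phi_{S^\circ}\|_2^2\le Cd/N$. Define
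$$
M(S)=\|\phi_S\|_4+\max_{S^\circ\subsetneq S}\|\phi_S-\phi_{S^\circ}\|_2\,(N/|S\setminus S^\circ|)^{1/4}.
$$
The triangle inequality through $S\cap S'$ gives (9). The limits give the moment bound, with a universal $M_0$, for coefficients in a set of probability tending to one.

**Separation.** For fixed coefficients, the variance of $F_\pm(S_N)$ is a weighted sum of averages of squared coefficients. It converges to
$$
h^4\{H_\pm(1)-H_\pm(1/e)\}+N^{-2}.
$$
Since $H(1/e)>1/5$ and $H(1)=e^{-1/h}$, the two limits differ by at least $h^4/6$ for large $N$.

**Indistinguishability.** Given the data, the vector $(F_\pm(S_A))_A$ is centered Gaussian under the prior. Its covariance $\Sigma_\pm$ converges to
$$
h^4\chi(|A|)\chi(|A'|)\,H_\pm\big(e^{|A\cap A'|/N-1}\big)+N^{-2}\mathbf 1\{A=A'\}.
$$
If both cutoffs are nonzero, the argument of $H_\pm$ lies in $[1-2h,1]$. On this interval $H\le e^{-1/(3h)}=N^{-2b-6}$.

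Thus, with probability tending to one over the data, the entries of $\Sigma_+-\Sigma_-$ are at most $\Delta=2N^{-2b-6}$ in modulus. In addition, $\Sigma_\pm\succeq N^{-2}I/2$, and the diagonal entries are bounded. For such data, a union bound over the $2^N$ subsets gives $\max_AF_\pm(S_A)^2\le CN$ with probability at least $0.99$.

Consider a transcript with $\ell\le N^b$ distinct queries and answer vector $\mathbf f$. The rule for choosing queries cancels from the likelihood ratio, leaving a ratio of two $\ell$-dimensional Gaussian densities. Their covariances differ by at most $\ell\Delta$ in operator norm. On the event above, $|\mathbf f|^2\le C\ell N$, so the log likelihood ratio has modulus at most
$$
CN^2\ell^2\Delta+CN^4\ell\Delta|\mathbf f|^2\le C/N.
$$
For large $N$ and then large $m$, the two laws of the data and transcript are therefore within $0.02$ in total variation.

Suppose an estimator had error below $h^4/20$ with probability above $3/4$ throughout the class. By the separation, it would give a test between the two priors whose error probabilities sum to at most $1/2+o(1)$. This contradicts the total variation bound. Since $h^4/20=c_b(\log N)^{-4}$, the theorem follows. ∎
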